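# Equivalence and Structure Learning for Noise-monotone Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of a directed ancestral graph can be learned from observational data when each variable is an arbitrary function of its parents and is increasing in a real noise. Without confounding, the answer is the Markov equivalence class. With confounding, it is a finer class. We prove that two graphs generate the same distributions if and only if they have the same skeleton, the same collider V-configurations, and the same arrows into certain "pinned" nodes. The Markov property characterizes the model exactly when no node is pinned. We give a constraint-based algorithm that recovers these invariants on an open and dense subset of every model. It needs polynomially many tests when the number of parents is bounded, however many arcs are present. Almost every complete ancestral graph is identified exactly, although such graphs imply no conditional independence.

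## 1. Introduction

A basic question in causal inference is how much of the causal graph is determined by observational data. When the data are used only through their conditional independencies, the answer is the Markov equivalence class. For directed acyclic graphs (DAGs), this class is described by the skeleton and the collider V-configurations (Verma and Pearl, 1990). Ancestral graphs (Richardson and Spirtes, 2002) allow for unobserved confounding, and criteria for their Markov equivalence are given by Zhao et al. (2005) and Ali et al. (2009).

Sadeghi and Soo (2022) study structure learning for *structural causal models* (SCMs) on directed ancestral graphs. Each variable is a function of its parents and its own noise, and arcs indicate dependent noises. To handle arcs, they assume that the functions are injective in the noise, and for continuous variables they also consider monotonicity. They then give conditions under which constraint-based algorithms find the Markov equivalence class. For DAGs one cannot hope for more, because conditional quantile functions turn every positive Markovian density into a noise-monotone SCM; see Hyvärinen and Pajunen (1999).

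In this paper, we show that Markov equivalence is not the limit for these models once arcs are present, and we find the limit. We define *pinned* nodes by a graphical condition. The *pattern* of a graph consists of its skeleton, its collider V-configurations, and its arrows into pinned nodes. Our results are as follows.

- Two directed ancestral graphs, maximal or not, have the same noise-monotone model if and only if they have the same pattern (Theorem 19).
- Every positive Markovian density is generated by a noise-monotone SCM if and only if no node is pinned (Theorem 13).
- The pattern can be learned on an open and dense subset of the model. With $n$ nodes and at most $d$ parents per node, this takes $O(n^{3d+3})$ independence tests, each on at most $3d+3$ variables (Theorem 22).
- Almost every complete graph is the only graph with its pattern (Corollary 25). In contrast, all complete graphs are Markov equivalent.

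Identification of confounded graphs beyond Markov equivalence is known for linear non-Gaussian models (Wang and Drton, 2023; Dai et al., 2026) and under additive noise (Maeda and Shimizu, 2021; Ashman et al., 2023; Montagna et al., 2024). Some of these results cover non-ancestral graphs, but they rely on functional forms that already restrict a single cause-effect pair. We place no restriction on how a variable depends on its parents, and no parametric restriction on the noises.

Our basic tool, the conditional rank, is standard for nonseparable models with a known graph (Matzkin, 2003; Imbens and Newey, 2009). Silva et al. (2011) join conditional ranks by copulas to parametrize mixed graphs. On three variables, the additional constraint that we exploit is the invariance of a conditional copula. This is the "simplifying assumption" for vine copulas (Hobæk Haff et al., 2010; Mroz et al., 2021), and it also underlies the instrumental variable argument of Torgovitsky (2015). We are not aware of an earlier characterization of what such constraints reveal about an unknown graph.

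The paper is organized as follows. Section 2 collects background, and Section 3 defines the model and the pattern. Section 4 shows that the pattern determines the model, and Section 5 proves the converse. Section 6 treats structure learning, and Section 7 contains a discussion.

## 2. Preliminaries

### 2.1 Graphs

A *graph* is always a directed ancestral graph on a set $V$ of $n$ nodes. Its edges are *arrows* $x\to y$ and *arcs* $x\leftrightarrow y$, with at most one edge between two nodes. It has no directed cycle and no arc between a node and one of its ancestors. We write $x\sim y$ for adjacency, and $x\ast\!\!\to y$ for either $x\to y$ or $x\leftrightarrow y$. We often use that if $x\ast\!\!\to y$, then $y$ is not an ancestor of $x$. In particular, an ancestor of $y$ that is adjacent to $y$ is a parent of $y$.

The parents and ancestors of $v$ are denoted by $\mathrm{pa}(v)$ and $\mathrm{an}(v)$, with $v\notin\mathrm{an}(v)$. We set $\mathrm{An}(A)=A\cup\mathrm{an}(A)$, and call $A$ *ancestral* if $\mathrm{An}(A)=A$. The subgraph of $G$ induced by $W$ is $G[W]$.

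Nodes joined by an arc are *siblings*. Let $N(v)$ consist of $v$ and its siblings, and let $N(A)=\bigcup_{v\in A}N(v)$. Sets $A$ and $B$ are *unlinked* if $A\cap N(B)=\varnothing$, which is a symmetric relation. We also define
$$I(v)=\{a\in V:\ \mathrm{An}(a)\cap N(v)=\varnothing\}.$$
This set is ancestral and contains $\mathrm{an}(v)$. A subscript indicates the graph when necessary.

An inner occurrence of a node on a walk is a *collider* if both edges have arrowheads there, and a *non-collider* otherwise. A *collider path* is a path whose inner nodes are all colliders; a single edge is an example. A *V-configuration* is a path on three nodes with non-adjacent endpoints. The *skeleton* is the undirected graph of adjacencies.

### 2.2 Separation

A path is *connecting* given $C$ if its colliders are in $\mathrm{An}(C)$ and its non-colliders are outside $C$. For disjoint sets, we write $A\perp B\mid C$ if there is no connecting path between $A$ and $B$. Graphs with the same separations are *Markov equivalent*.

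A connecting path between $a$ and $b$ lies in $\mathrm{An}(\{a,b\}\cup C)$. Also, $a\perp b\mid\varnothing$ if and only if $\mathrm{An}(a)$ and $\mathrm{An}(b)$ are unlinked.

Call a walk *open* if its colliders are in $C$ and its non-colliders are outside $C$. A connecting path gives an open walk: at each collider outside $C$, go down to a nearest descendant in $C$ and return.

**Lemma 1 (Richardson and Spirtes, 2002; Richardson, 2003).** *The separation $A\perp B\mid C$ fails if and only if there is a sequence of nodes outside $C$, starting in $A$ and ending in $B$, in which consecutive nodes are joined by collider paths in $G[\mathrm{An}(A\cup B\cup C)]$.*

**Lemma 2.** *Let $a\notin\mathrm{pa}(v)\cup\{v\}$. Then $a\in I(v)$ if and only if $v\perp a\mid\mathrm{pa}(v)$.*

**Proof.** If $a\in I(v)$, a connecting path from $v$ to $a$ would lie in $I(v)\cup\{v\}$. This set contains no child or sibling of $v$. The second node of the path would thus be a parent of $v$, which blocks the path.

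If $a\notin I(v)$, there is a directed path, possibly trivial, from some $x\in N(v)$ to $a$. It avoids $\mathrm{pa}(v)$ because $x\notin\mathrm{an}(v)$. Preceded by $v\leftrightarrow x$ when $x\ne v$, it is connecting. ∎

### 2.3 Structural causal models

An SCM on $G$ is a system of measurable equations
$$X_v=\phi_v(X_{\mathrm{pa}(v)},\epsilon_v),\qquad v\in V,$$
in which $\epsilon_A\perp\!\!\!\perp\epsilon_B$ whenever $A$ and $B$ are unlinked. Thus $X_A$ is a function of $\epsilon_{\mathrm{An}(A)}$. Sadeghi and Soo (2022) also require the noises of siblings to be dependent. We do not impose this, but it holds on the open and dense set of Section 6.

**Lemma 3 (Sadeghi and Soo, 2022, Theorem 27; Zhao, 2025, Theorem 1).** *The distribution of an SCM on $G$, with possibly vector-valued variables, is Markovian to $G$. That is, $A\perp B\mid C$ implies $X_A\perp\!\!\!\perp X_B\mid X_C$.*

## 3. General setting

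Let $\mathcal P$ be the set of distributions on $\mathbb R^V$ with an almost everywhere positive density. An SCM is *noise monotone* if its variables and noises are real and every $\phi_v$ is strictly increasing in $\epsilon_v$. This combines the noise monotonicity and noise injectivity of Sadeghi and Soo (2022), with the direction fixed. Additive, location-scale and post-nonlinear models are examples.

The *model* $\mathcal M(G)$ is the set of $P\in\mathcal P$ generated by noise-monotone SCMs on $G$.

For $P\in\mathcal P$ and $v\notin S$, let $F_{v|S}$ be the conditional distribution function of $X_v$ given $X_S$. We call the conditional rank
$$R_{v|S}=F_{v|S}(X_v\mid X_S)$$
a *residual*, and we put $R^G_v=R_{v|\mathrm{pa}_G(v)}$. The residual $R_{v|S}$ is uniform and independent of $X_S$. Given $X_S$, it is an invertible function of $X_v$. Hence, for every random element $Y$,
$$X_v\perp\!\!\!\perp Y\mid X_S\iff R_{v|S}\perp\!\!\!\perp(Y,X_S).\tag{1}$$

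**Lemma 4.** *A distribution $P\in\mathcal P$ belongs to $\mathcal M(G)$ if and only if $R^G_A\perp\!\!\!\perp R^G_B$ for all unlinked $A$ and $B$. In that case, $G$ and $P$ determine the SCM up to null sets and increasing transformations of the noises.*

**Proof.** In an SCM on $G$, we have $\epsilon_v\perp\!\!\!\perp X_{\mathrm{pa}(v)}$, since $v$ and $\mathrm{an}(v)$ are unlinked. Monotonicity then gives $R^G_v=F_{\epsilon_v}(\epsilon_v)$ almost surely. This proves the independencies, and shows that $\phi_v$ is the conditional quantile function once $\epsilon_v$ is transformed to be uniform. Conversely, if the independencies hold, the conditional quantile functions and the noises $R^G_v$ form a noise-monotone SCM. ∎

A *residual statement* asserts that two families of residuals are independent. It is *valid* for $G$ if it holds for every $P\in\mathcal M(G)$.

If $K$ is a subgraph of $G$, we regard $Q\in\mathcal M(K)$ as a member of $\mathcal M(G)$ by making the remaining variables independent standard normal. These variables can then be deleted from any conditioning set. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

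**Example 5 (A constraint beyond conditional independence).** For $u\to w\leftrightarrow s$, Lemma 4 requires $X_u\perp\!\!\!\perp(R_{w|u},X_s)$. Thus $X_u\perp\!\!\!\perp X_s$, and the conditional copula of $(X_w,X_s)$ does not vary with $X_u$. Under the density
$$\varphi(x_u)\varphi(x_w)\varphi(x_s)\bigl(1+\tfrac12\operatorname{sgn}(x_ux_wx_s)\bigr),\tag{2}$$
the variables are pairwise, but not jointly, independent. This density is outside the model of $u\to w\leftrightarrow s$. It is inside the models of the Markov equivalent graphs $u\to w\leftarrow s$ and $u\leftrightarrow w\leftrightarrow s$. If we add the arrow $u\to s$ to $u\to w\leftrightarrow s$, the graph becomes complete, but the constraint on the copula remains.

**Definition 6 (Pinned nodes and the pattern).** A node $w$ is *pinned* if it has a sibling $s$ such that
$$N(\mathrm{an}(w))\not\subseteq N(w)\cup N(s).$$
The *pattern* of a graph consists of its skeleton, its collider V-configurations, its pinned nodes, and the parent set of each pinned node.

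The pattern is computable in polynomial time. DAGs and bidirected graphs have no pinned nodes. The definition can also be expressed through paths.

**Lemma 7.** *A node $w$ is pinned if and only if there are a sibling $s$ of $w$ and a path*
$$u=z_0\ast\!\!\to z_1\to\cdots\to z_k=w,\qquad k\ge1,\qquad u\notin N(w)\cup N(s).\tag{3}$$
*Any such path ends with an arrow and avoids $s$ and $\mathrm{pa}(u)$. A shortest one has no chords.*

**Proof.** The members of $N(\mathrm{an}(w))$ are the ancestors of $w$ and their siblings. When $k=1$, the edge in (3) is an arrow because $u\notin N(w)$. This gives the equivalence.

The node $s$ is neither $u$ nor an ancestor of $w$. No $z_i$ is a parent of $u$, since $z_1\notin\mathrm{an}(u)$. Finally, a chord between $z_i$ and $z_j$, with $i<j$, has an arrowhead at $z_j$ and is an arrow if $i\ge1$. It therefore gives a shorter path of the form (3). ∎

**Remark 8.** Tramontano et al. (2024) use the ancestors $a$ of $w$ with $N(a)\not\subseteq N(w)$ to identify the coefficients of linear non-Gaussian models on a known graph. Definition 6 resembles their condition, but it involves both endpoints of an arc. One endpoint cannot suffice here, since DAGs must have no pinned nodes.

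## 4. Graphs with the same pattern

In this section, we prove that graphs with the same pattern have the same model. We first show that they are Markov equivalent. We then describe the model without using the residuals of unpinned nodes.

### 4.1 Markov equivalence

Unlike the usual criteria for ancestral graphs, the pattern makes no reference to long collider paths. The next lemma explains why.

**Lemma 9.** *Let $G$ and $H$ have the same pattern, and let $W\subseteq V$. Two nodes joined by a collider path in $G[W]$ are also joined by one in $H[W]$.*

**Proof.** Let $\langle c_0,\dots,c_{r+1}\rangle$ be a shortest collider path between the two nodes in $G[W]$. We first show that
$$\text{if } 2\le i\le r \text{ and } c_{i-1}\to c_{i+1}\text{ in }G,\text{ then }c_{i+1}\text{ is pinned.}\tag{4}$$
Indeed, $c_{i-1}\leftrightarrow c_i$ rules out $c_{i+1}\to c_i$, so $c_{i+1}\leftrightarrow c_i$. The node $c_{i-2}$ is in $N(\mathrm{an}(c_{i+1}))$. It is a sibling of neither $c_i$ nor $c_{i+1}$, since either arc would shorten the path. This proves (4), which also holds for the reversed path.

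Suppose that an inner node $c_i$ is a non-collider in $H$, say $c_i\to c_{i+1}$ in $H$. Since the collider V-configurations agree, $c_{i-1}\sim c_{i+1}$. This edge does not shorten the collider path in $G$, so in $G$ it is an arrow out of an inner node of the path. There are two cases.

If $c_{i-1}\to c_{i+1}$ in $G$, then $c_{i+1}$ is pinned by (4). But $c_i$ is its parent in $H$ and not in $G$, a contradiction.

If $c_{i+1}\to c_{i-1}$ in $G$, then $c_{i-1}$ is pinned. Hence $c_i\to c_{i+1}\to c_{i-1}$ in $H$, which forces $c_i\to c_{i-1}$ in $H$. This arrow is absent from $G$, again a contradiction. ∎

For maximal graphs, the next result can be deduced from Lemma 9 and the criterion of Zhao et al. (2005). We give a proof that does not need maximality.

**Proposition 10.** *Graphs with the same pattern are Markov equivalent.*

**Proof.** Let $G$ and $H$ have the same pattern. Suppose that $a$ and $b$ are connected given $C$ in $G$, and let $W=\mathrm{An}_H(\{a,b\}\cup C)$. It suffices to find an open walk between them in $G[W]$. Indeed, cutting such a walk at its non-colliders gives a sequence of nodes outside $C$ joined by collider paths in $G[W]$. Lemmas 9 and 1 then show that $a$ and $b$ are connected in $H$, and the result follows by symmetry.

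Start with any open walk in $G$. We remove the nodes of $V\setminus W$ from it, treating children in $H$ before their parents, and introducing no new nodes. Thus, when a node $t$ is treated, every edge of $H$ between $t$ and a node of the walk has an arrowhead at $t$. Below, edges refer to $G$ unless stated otherwise.

Consider an occurrence of $t$. It is a non-collider, since $t\notin C$. Name its neighbours on the walk $x_1$ and $y$, so that $t\to y$ and $y\notin\mathrm{pa}(x_1)$. If both neighbours are children of $t$, this can be arranged by exchanging their names. Otherwise it follows from $x_1\ast\!\!\to t\to y$. If $x_1=y$, delete the excursion $y\leftarrow t\to y$; the walk stays open.

Suppose that $x_1\ne y$. Read the walk away from $y$ as $x_0=t,x_1,x_2,\dots$. Let $j\ge1$ be the first index at which $x_j$ is an endpoint, a non-collider, or not a parent of $y$. Then $x_0,\dots,x_{j-1}$ are parents of $y$. Also, $x_j\ne y$ and $y\notin\mathrm{pa}(x_j)$; for $j\ge2$ this follows from $x_j\ast\!\!\to x_{j-1}\to y$.

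We claim that $x_j\sim y$. Suppose not, and put $S=\{x_0,\dots,x_j\}$. Then $x_j\neq t$, and the walk between them contains a collider path in $G[S]$. By Lemma 9, there is a collider path from $x_j$ to $t$ in $H[S]$. It extends to a collider path from $x_j$ to $y$ in $H[S\cup\{y\}]$, since all edges there have arrowheads at $t$. By Lemma 9 again, $G[S\cup\{y\}]$ contains a collider path from $x_j$ to $y$. Its last inner node is a parent of $y$, and hence is not a collider. This contradiction proves the claim.

Replace the segment $x_j,\dots,t,y$ by the edge $x_j\ast\!\!\to y$. The arrowhead at $y$ is preserved. If $x_j$ was a collider, then it is not a parent of $y$, so the new edge is an arc and $x_j$ remains a collider. If the discarded edge at $x_j$ was $x_j\to x_{j-1}$, then $x_j\in\mathrm{an}(y)$ and the new edge is $x_j\to y$. Hence a non-collider remains a non-collider. The new walk is open and has fewer occurrences of $t$. ∎

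### 4.2 Unpinned nodes and the Markov property

**Lemma 11.** *Let $T$ be a non-empty set of unpinned nodes, no two of which are siblings. Then some $v\in T$ satisfies $T\setminus\{v\}\subseteq I(v)$.*

**Proof.** Otherwise, there is a cyclic sequence $v_1,\dots,v_m$ of distinct nodes of $T$, with $m\ge2$ and $v_{i+1}\notin I(v_i)$. Take $m$ minimal. Since $v_{i+1}\notin N(v_i)$, we can choose $s_i\in N(v_i)\cap\mathrm{an}(v_{i+1})$.

If $s_i=v_i$, then $s_{i-1}\in N(v_{i-1})\cap\mathrm{an}(v_{i+1})$. This contradicts minimality when $m>2$, and is impossible in an ancestral graph when $m=2$. Hence $s_i\leftrightarrow v_i$ for all $i$.

Since $v_{i+1}$ is unpinned, $N(s_i)\subseteq N(v_{i+1})\cup N(s_{i+1})$. As $N(v_{i+1})\cap T=\{v_{i+1}\}$, we obtain
$$N(s_i)\cap T\subseteq N(s_{i+1})\cap T.$$
The inclusion is strict, because $v_{i+1}$ is a sibling of $s_{i+1}$ and a descendant of $s_i$. This cannot hold all the way around a cycle. ∎

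**Proposition 12.** *Let $\Pi$ be the set of pinned nodes of $G$, and write $R=R^G$. A distribution $P\in\mathcal P$ belongs to $\mathcal M(G)$ if the following hold:*

*(a) $X_v\perp\!\!\!\perp(X_{I(v)},R_{\Pi\setminus N(v)})\mid X_{\mathrm{pa}(v)}$ for every $v\notin\Pi$;*

*(b) $(X_A,R_B)\perp\!\!\!\perp(X_{A'},R_{B'})$ whenever $A,A'$ are ancestral, $B,B'\subseteq\Pi$, and $A\cup B$ and $A'\cup B'$ are unlinked.*

**Proof.** We prove that $R_D\perp\!\!\!\perp R_{D'}$ for unlinked $D$ and $D'$, by induction on the size of $W=D\cup D'$. Let $T$ be the set of unpinned nodes of $W$ that have no sibling in $W$. Every other unpinned node $x\in W$ has a sibling $s\in W$. The nodes $x$ and $s$ are both in $D$ or both in $D'$, and
$$N(\mathrm{An}(x))\subseteq N(x)\cup N(s).\tag{5}$$

Suppose that $T\ne\varnothing$, and take $v$ from Lemma 11. The right side of (5) does not contain $v$, so every such $x$ lies in $I(v)$. Thus all unpinned nodes of $W\setminus\{v\}$ lie in the ancestral set $I(v)$. The pinned ones lie outside $N(v)$. Therefore $R_{W\setminus\{v\}}$ is a function of $(X_{I(v)},R_{\Pi\setminus N(v)})$. By (a) and (1), $R_v\perp\!\!\!\perp R_{W\setminus\{v\}}$. The induction hypothesis for $W\setminus\{v\}$ completes this case.

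Suppose that $T=\varnothing$. Put $A=\mathrm{An}(D\setminus\Pi)$ and $B=D\cap\Pi$, and define $A'$ and $B'$ from $D'$ in the same way. By (5), $N(A\cup B)\subseteq N(D)$ and $N(A'\cup B')\subseteq N(D')$. The first inclusion shows that $A\cup B$ and $D'$ are unlinked. The second then shows that $A\cup B$ and $A'\cup B'$ are unlinked. Since $R_D$ is a function of $(X_A,R_B)$, and likewise for $D'$, the result follows from (b). ∎

We can now determine when the converse of Lemma 3 holds.

**Theorem 13.** *The model $\mathcal M(G)$ contains every $P\in\mathcal P$ that is Markovian to $G$ if and only if $G$ has no pinned node.*

**Proof.** If $\Pi=\varnothing$, both conditions of Proposition 12 follow from the Markov property, using Lemma 2 for (a).

Conversely, choose $s$ and a path (3) with $k$ as small as possible. If $k=1$, then $u\to w\leftrightarrow s$ is a collider path. If $k\ge2$, minimality gives $z_1\in N(w)\cup N(s)$. As $z_1\in\mathrm{an}(w)$, it is a sibling of $s$, so $u\ast\!\!\to z_1\leftrightarrow s\leftrightarrow w$ is a collider path. In both cases, any two of $u,w,s$ are joined by a collider path in $G[\mathrm{An}(\{u,w,s\})]$.

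Give $(X_u,X_w,X_s)$ the density (2), and make the other variables independent. A statement $X_A\perp\!\!\!\perp X_B\mid X_C$ can fail only if $A\cup B\cup C$ contains $u,w,s$, and each of $A$ and $B$ contains one of them. By Lemma 1, no separation has this form. The distribution is therefore Markovian.

None of $u,w,s$ has both of the others as parents, so their residuals are $\Phi(X_u)$, $\Phi(X_w)$ and $\Phi(X_s)$. Hence $R_u^G$ and $(R_w^G,R_s^G)$ are dependent, although $\{u\}$ and $\{w,s\}$ are unlinked. By Lemma 4, the distribution is not in $\mathcal M(G)$. ∎

### 4.3 Equality of the models

**Proposition 14.** *If $G$ and $H$ have the same pattern, then $\mathcal M(G)=\mathcal M(H)$.*

**Proof.** Let $P\in\mathcal M(G)$, realized with the noises $R^G$. By symmetry, it suffices to verify the conditions of Proposition 12 for $H$. The graphs are Markov equivalent by Proposition 10. A pinned node $w$ has the same parents in both, so that, by Lemma 2,
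$$R^G_w=R^H_w=:R_w\quad\text{and}\quad I_G(w)=I_H(w)\qquad\text{for }w\in\Pi.\tag{6}$$

*Condition (b).* Let $A,A',B,B'$ satisfy its hypotheses in $H$. We claim that $\mathrm{An}_G(A)\cup B$ and $\mathrm{An}_G(A')\cup B'$ are unlinked in $G$. This follows from three observations.

- The separation $A\perp A'\mid\varnothing$ holds in $H$, and hence in $G$.
- For $w\in B$, we have $A'\subseteq I_H(w)=I_G(w)$, and similarly for $B'$ and $A$.
- An edge between two pinned nodes is the same in both graphs.

The two vectors in (b) are functions of the noises on these unlinked sets, so they are independent.

*Condition (a).* Fix $v\notin\Pi$ and put $C=\mathrm{pa}_H(v)$. For pinned $w\in I_H(v)$, the residual $R_w$ is a function of $X_{I_H(v)}$. It therefore suffices to prove that
$$X_v\perp\!\!\!\perp(X_{I_H(v)},R_B)\mid X_C,\qquad\text{where }B=\Pi\setminus(N_H(v)\cup I_H(v)).\tag{7}$$

Let $w\in B$. Working in $H$, we show that $v\in I(w)$. Choose $s\in N(v)\cap\mathrm{an}(w)$. If $s=v$, we are done. Otherwise $s$ is a sibling of $v$, and $w\notin N(v)\cup N(s)$. Since $v$ is unpinned, $w\notin N(\mathrm{An}(v))$, as required. By (6), it follows that $C\cup\{v\}\subseteq I_G(w)$. Consequently,
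$$\mathrm{An}_G(C\cup\{v\})\cap N_G(B)=\varnothing.\tag{8}$$

Form a graph $G^+$ by adding to $G$ a node $\beta$, joined by arcs to all nodes of $N_G(B)$. Setting $X_\beta=\epsilon_\beta=R_B$ gives an SCM on $G^+$.

In $G^+$, a path from $v$ to $I_H(v)\setminus C$ that is connecting given $C$ cannot use $\beta$, which has no descendants. It would thus be connecting in $G$, which is excluded by Lemma 2 for $H$ and Markov equivalence. A connecting path from $v$ to $\beta$ is excluded by (8). Lemma 3, applied to $G^+$, now gives (7). ∎

## 5. Recovering the pattern from the model

We now show how to read the pattern from the valid residual statements. To prove that a statement is not valid, we construct a violating distribution on a small subgraph.

### 5.1 The skeleton and the V-configurations

A *pair statement* for $x$ and $y$ has the form $R_{x|S}\perp\!\!\!\perp R_{y|S'}$, where $S,S'\subseteq V\setminus\{x,y\}$.

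**Lemma 15.** *If $x\sim y$, no pair statement for them is valid. If $x\nsim y$, the statement with $S=\mathrm{pa}(x)$ and $S'=\mathrm{pa}(y)$ is valid. For any valid pair statement and any V-configuration $\langle x,c,y\rangle$, the node $c$ is a collider if and only if $c\notin S\cup S'$.*

**Proof.** For the first claim, put a correlated normal pair on the edge. The second follows from Lemma 4.

For the third, put a linear Gaussian SCM on the V-configuration, with unit variances and correlation $\frac12$ along each edge. The correlation $\rho$ of $X_x$ and $X_y$ is $0$ for a collider and $\frac14$ otherwise. The residuals are increasing functions of the linear regression residuals. These have covariance $\rho-\frac14\mathbf 1[c\in S\cup S']$, which must vanish. ∎

### 5.2 Pinned nodes and their parents

The following definition uses only the skeleton and the collider V-configurations.

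**Definition 16 (Certificate).** Let $u,w,s$ be distinct, with $w\sim s$. A statement
$$R_{u|S'}\perp\!\!\!\perp(R_{w|S},R_{s|S''}),\qquad s\notin S,\quad w\notin S'\cup S'',\tag{9}$$
is a *certificate for $(w,S)$* if there is a walk $\langle u=z_0,\dots,z_k=w\rangle$ such that:

1. every three consecutive nodes form a non-collider V-configuration;
2. none of $z_0,\dots,z_{k-1}$ is in $S'\cup\{w,s\}$;
3. $z_{k-1}\in S$, and none of $z_0,\dots,z_{k-2}$ is in $S$.

**Lemma 17.** *Let $K$ consist of a path $\langle z,w,s\rangle$, oriented in any way other than $z\to w\leftrightarrow s$. There is a distribution in $\mathcal M(K)$ with the following properties:*

- *$X_z$ and $X_s$ are independent standard normal;*
- *the conditional law of $(R_{w|z},X_s)$ given $X_z$ is determined by the sign of $X_z$, and differs for the two signs.*

**Proof.** For $z\to w\leftarrow s$ and $z\leftrightarrow w\leftrightarrow s$, use (2).

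For $z\leftrightarrow w\leftarrow s$, let $X_z,X_s,\eta$ be independent standard normal. Put $\epsilon_w=(1+\mathbf 1[X_z>0])\eta$ and $X_w=X_s+\epsilon_w$. The conditional correlation of $\Phi^{-1}(R_{w|z})$ and $X_s$ is $1/\sqrt5$ or $1/\sqrt2$, according to the sign of $X_z$.

In the remaining cases, $w$ is a non-collider and no node is pinned. Let $h(x)=\operatorname{sgn}(|x|-\Phi^{-1}(3/4))$, and take the density
$$\varphi(x_z)\varphi(x_w)\varphi(x_s)\bigl(1+\tfrac12\operatorname{sgn}(x_zx_w)\bigr)\bigl(1+\tfrac12h(x_w)\operatorname{sgn}x_s\bigr).$$
It is a Markov chain, so it lies in $\mathcal M(K)$ by Theorem 13. Since $h$ is even and has mean zero under $\varphi$, the variables $X_z$ and $X_s$ are independent standard normal. Moreover, $\mathbb E(\operatorname{sgn}X_s\mid X_z,X_w)=h(X_w)/2$. If $X_z>0$, this is negative precisely when $R_{w|z}\in(\frac18,\frac58)$. If $X_z<0$, the corresponding interval is $(\frac38,\frac78)$. ∎

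**Proposition 18.** *If $w$ is pinned, there is a valid certificate for $(w,\mathrm{pa}(w))$ in which all three conditioning sets are parent sets. Conversely, if there is a valid certificate for $(w,S)$, then $w$ is pinned and $\mathrm{pa}(w)\subseteq S$.*

**Proof.** If $w$ is pinned, take a shortest path (3). The statement $R_u^G\perp\!\!\!\perp(R_w^G,R_s^G)$ is valid by Lemma 4, and is a certificate by Lemma 7.

Conversely, let (9) be a valid certificate, and put $z=z_{k-1}$. Its walk has no colliders, so it consists of two directed paths that start at a common node or at the two ends of an arc. Erasing loops gives a path without colliders. This path still ends with $z,w$, since these nodes occur only once on the walk. Let $\tau$ be its part from $u$ to $z$, which may be a single node.

By the *Gaussian chain* on a path, we mean the Gaussian Markov chain with standard normal margins and correlation $\frac12$ between consecutive nodes. If the path has no colliders, this chain belongs to the model of the path: generate it downwards from the top node or top arc.

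In each distribution below, $X_u$ is independent of $X_{S'}$, and $X_s$ is independent of $X_{V\setminus\{w,s\}}$. Hence (9) reduces to
$$X_u\perp\!\!\!\perp(R_{w|S},X_s).\tag{10}$$
If $t$ and $u$ lie on a Gaussian chain, then $\mathbb P(X_t>0\mid X_u)$ is not constant. Therefore (10) fails whenever the law of $(R_{w|S},X_s)$ given that chain is a non-constant function of the sign of $X_t$.

*Step 1: $z\to w\leftrightarrow s$.* Suppose not. Join the distribution of Lemma 17 and the Gaussian chain on $\tau$, conditionally independently given $X_z$. The result is in $\mathcal M(G)$. Indeed, if $z\to w$, we generate the chain first and use independent noises $(\epsilon_w,\epsilon_s)$. Otherwise, the absence of colliders forces $\tau$ to be directed from $z$ to $u$, and we generate the chain last. Here $R_{w|S}=R_{w|z}$, so (10) fails with $t=z$.

*Step 2: $w$ is pinned.* Let $t$ be the top node of $\tau$, or the end of its top arc nearer to $u$. Then $\tau$ is directed from $t$ to $u$, and $t\in N(\mathrm{An}(z))\subseteq N(\mathrm{an}(w))$.

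Suppose that $t\in N(w)\cup N(s)$. The three distinct nodes $t,w,s$ are then joined by a path of two arcs. Give them the density (2), and generate the Gaussian chain from $t$ down to $u$. This distribution is in $\mathcal M(G)$. It has $R_{w|S}=\Phi(X_w)$, and (10) fails. Hence $t\notin N(w)\cup N(s)$, and $w$ is pinned.

*Step 3: $\mathrm{pa}(w)\subseteq S$.* Suppose that $p\in\mathrm{pa}(w)\setminus S$, so that $p\ne z,s$.

If $p$ lies on $\tau$, follow $\tau$ from $u$ to $p$ and then take $p\to w$. This path has no colliders and avoids $S$. Its Gaussian chain has $R_{w|S}=\Phi(X_w)$ and violates (10).

If $p$ is not on $\tau$, take three independent blocks: the Gaussian chain on $\tau$, a standard normal $X_p$, and a standard bivariate normal $(\epsilon_w,X_s)$ with correlation $\frac12$. Set
$$X_w=\mathbf 1[X_z>0]\,X_p+\epsilon_w.$$
By Step 1, this is a noise-monotone SCM on a subgraph of $G$. Given the chain, the correlation of $\Phi^{-1}(R_{w|S})$ and $X_s$ is $1/(2\sqrt2)$ or $1/2$, according to the sign of $X_z$. Again (10) fails. ∎

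We can now state the main result.

**Theorem 19.** *Let $G$ and $H$ be directed ancestral graphs on the same nodes. Then $\mathcal M(G)=\mathcal M(H)$ if and only if they have the same skeleton, the same collider V-configurations, and the same pinned nodes with the same parents.*

**Proof.** Sufficiency is Proposition 14. If the models are equal, the graphs have the same valid statements. By Lemma 15, they have the same skeleton and collider V-configurations, and hence the same valid certificates. By Proposition 18, a node $w$ is pinned exactly when some $(w,S)$ has a valid certificate, and the smallest such $S$ is $\mathrm{pa}(w)$. ∎

For example, the four Markov equivalent graphs $u\ast\!\!\to w\leftarrow\!\!\ast\, s$ fall into three classes. Only $u\to w\leftarrow s$ and $u\leftrightarrow w\leftrightarrow s$ share a model.

## 6. Structure learning

### 6.1 Residual faithfulness

We say that $P\in\mathcal M(G)$ is *residual faithful* to $G$ if every residual statement that holds for $P$ is valid for $G$. By (1), this extends the usual notion of faithfulness to a larger family of statements. We show that it is typical in total variation. The argument adapts the polynomial and interpolation methods of Meek (1995) and Boeken et al. (2026).

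For a residual statement $\sigma$, let $\Delta_\sigma(P)$ be the supremum of $|\mathrm{Cov}_P(f,g)|$. Here $f$ and $g$ are functions of the two families of residuals, bounded by one and 1-Lipschitz for the $\ell^1$ distance. Thus $\sigma$ holds for $P$ if and only if $\Delta_\sigma(P)=0$.

**Lemma 20.** *Suppose that $\sigma$ lists $m$ residuals. Let $p$ and $q$ be the densities, under $P,Q\in\mathcal P$, of the variables that it involves. Then*
$$|\Delta_\sigma(P)-\Delta_\sigma(Q)|\le(2m+3)\|p-q\|_1.$$

**Proof.** Two distribution functions differ by at most half the $L^1$ distance between their densities. Also,
$$p(x)\,|p(y|x)-q(y|x)|\le|p(x,y)-q(x,y)|+q(y|x)\,|p(x)-q(x)|.$$
Hence a residual computed from $P$ and the same residual computed from $Q$ differ by at most $\|p-q\|_1$ in $L^1(P)$. Exchanging all the residuals changes a covariance by at most $2m\|p-q\|_1$. Exchanging the underlying measure then changes it by at most $3\|p-q\|_1$. ∎

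**Proposition 21.** *The distributions that are residual faithful to $G$ form an open and dense subset of $\mathcal M(G)$ in total variation.*

**Proof.** There are finitely many residual statements. Fix one, $\sigma$, that is not valid. The set on which it fails is non-empty, and is open by Lemma 20. It suffices to show that this set is dense.

Apply $\Phi$ to each variable, so that we work on the unit cube. By Lemma 4 and a change of variables, the members of $\mathcal M(G)$ are the densities
$$p(x)=c(U(x))\prod_v f_v(x_v\mid x_{\mathrm{pa}(v)}),\qquad U_v(x)=\int_0^{x_v}f_v(y\mid x_{\mathrm{pa}(v)})\,dy.\tag{11}$$
Here the $f_v$ are positive conditional densities, and $c$ is a positive density under which unlinked sets are independent. Call $p$ *polynomial* if $c$ and all the $f_v$ can be taken to be polynomials that are positive on the closed cube.

We first show that the polynomial members are dense. Let $b_{mj}(x)=\binom mjx^j(1-x)^{m-j}$. The Bernstein–Durrmeyer kernels $(m+1)\sum_jb_{mj}(x)b_{mj}(y)$ are doubly stochastic, and their operators converge strongly to the identity in $L^1$ (Derriennic, 1981). Apply them in every coordinate to obtain positive polynomials $c^{(m)}$ and $f_v^{(l)}$. The $f_v^{(l)}$ are conditional densities. The density $c^{(m)}$ retains the required independencies, since the coordinates are randomized independently.

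Replacing $c$ by $c^{(m)}$ changes (11) by $\|c-c^{(m)}\|_1$ in $L^1$. For fixed $m$, the densities formed from $c^{(m)}$ and the $f^{(l)}_v$ converge in measure, as $l\to\infty$, to the one formed from $c^{(m)}$ and the $f_v$. By Scheffé's lemma, they converge in $L^1$. This proves that the polynomial members are dense.

Now let $p_0$ be any polynomial member, and let $p_1$ be a polynomial member that violates $\sigma$. Denote their components by superscripts. For $t\in[0,1]$, put
$$f_v^t=(1-t)f_v^0+tf_v^1,\qquad c^t=\sum_{A\subseteq V}t^{|A|}(1-t)^{n-|A|}\,c^1_A\,c^0_{V\setminus A},$$
where subscripts on $c$ denote marginals. The density $c^t$ arises by drawing independent vectors from $c^0$ and $c^1$, and choosing between them with an independent coin in each coordinate. It therefore makes unlinked sets independent.

Thus (11) defines $p_t\in\mathcal M(G)$, which is positive and polynomial in $(t,x)$. Its residuals are rational in $(t,x)$, with positive denominators. Consequently, the covariance of any two monomials in the residuals is a real analytic function of $t$ on $[0,1]$. Since $\sigma$ fails at $t=1$, some covariance between monomials in its two families is not identically zero. It has finitely many zeros, so $\sigma$ fails for all small $t>0$. As $p_t\to p_0$, the proof is complete. ∎

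### 6.2 A constraint-based algorithm

Suppose that every node of the causal graph $G_0$ has at most $d$ parents, and that an oracle decides residual statements for $P$. The following algorithm uses only residuals whose conditioning sets have size at most $d$. Its first two steps parallel those of the SGS algorithm (Spirtes et al., 2000).

1. Join $x$ and $y$ if no pair statement for them holds. Otherwise, record the sets $S,S'$ of one that holds.
2. Mark a V-configuration $\langle x,c,y\rangle$ as a collider if $c$ is in neither of the sets recorded for $x$ and $y$.
3. Test all certificates. Declare $w$ pinned if a certificate for some $(w,S)$ holds, and declare the smallest such $S$ to be its parent set.

**Theorem 22.** *Let $P$ be residual faithful to $G_0$, as is the case on an open and dense subset of $\mathcal M(G_0)$.*

*(a) The algorithm outputs the pattern of $G_0$. For fixed $d$, it runs in polynomial time and makes $O(n^{3d+3})$ tests, each involving at most $3d+3$ variables.*

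*(b) Nothing finer is identifiable: $P$ is residual faithful to a graph $H$ if and only if $H$ has the same pattern as $G_0$.*

**Proof.** The statements that hold for $P$ are exactly the valid ones, so correctness follows from Lemma 15 and Proposition 18. A test is specified by at most three nodes and three sets of size at most $d$. The existence of the walk in Definition 16 is a reachability problem on ordered pairs of adjacent nodes. This proves (a).

If $P$ is also residual faithful to $H$, the two graphs have the same valid statements, and hence the same pattern. The converse follows from Theorem 19. ∎

**Remark 23.** No bound on the number of arcs is needed. Conditional independence tests alone do not permit this. Consider the graph with $x\leftrightarrow a_i\leftarrow m_i\to b_i\leftrightarrow y$ for $1\le i\le r$, together with $a_1\to\cdots\to a_r\to y$ and $b_1\to\cdots\to b_r\to x$. Every node has at most two parents. By Lemma 1, $x$ and $y$ can be separated, but every separating set contains all the $m_i$.

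**Remark 24.** The oracle can be replaced by data. Suppose that, from $k$ observations, the marginal densities of dimension at most $3d+3$ are estimated by positive densities with $L^1$ error $o_P(t_k)$, where $t_k\to0$. Accept $\sigma$ when the estimate of $\Delta_\sigma$ is at most $t_k$. By Lemma 20, for fixed residual faithful $P$, the algorithm is then correct with probability tending to one.

### 6.3 Specialization to complete graphs

A complete graph corresponds to a partial order: comparable nodes are joined by arrows, and incomparable nodes by arcs. Such a graph has no separations, so conditional independence gives no information about its orientation.

**Corollary 25.** *The proportion of complete directed ancestral graphs on $n$ labelled nodes that share their model with no other graph tends to one. For such a graph, a residual faithful distribution determines both the graph and, in the sense of Lemma 4, the SCM.*

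**Proof.** By Kleitman and Rothschild (1975), a proportion $1-o(1)$ of partial orders have the following form. The nodes are split into antichains $L_1,L_2,L_3$, each of size at least $n/5$. Every node of $L_1$ precedes every node of $L_3$. All other relations go from $L_1$ to $L_2$, or from $L_2$ to $L_3$.

Given the layers, these last relations can be chosen freely. By a union bound, all but a vanishing proportion of the choices have two properties, uniformly over the layers:

(i) any two nodes of $L_2$, and any two nodes of $L_3$, have a common parent in the preceding layer;

(ii) no node of $L_1$ has its set of children contained in that of another node of $L_1$.

Under (i), the order determines its layers. Hence almost all partial orders satisfy (i) and (ii).

Let $G$ be the graph of such an order, and let $H$ have the same pattern. By (i), every node of $L_2\cup L_3$ is pinned, so it has the same parents in $H$. Suppose that $b\in L_1$ has a parent $a$ in $H$. We may assume that $a\in L_1$, since otherwise $a$ has a parent in $L_1$, which is also a parent of $b$ in $H$. Every child $c$ of $b$ in $G$ then satisfies $a\to b\to c$ in $H$. Hence $a\in\mathrm{pa}_H(c)=\mathrm{pa}_G(c)$, contrary to (ii). Thus $H=G$, and the result follows from Theorems 19 and 22 and Lemma 4. ∎

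## 7. Summary and discussion

We characterized the equivalence of directed ancestral graphs under noise-monotone SCMs. The criterion is that of Verma and Pearl, with one additional invariant: the parents of the pinned nodes. These nodes account for every constraint of the model beyond the Markov property, and their parents can be found from statements about three residuals. Monotonicity in the noise, which has no observable consequence for a DAG, can thus determine the entire graph in the presence of confounding.

Residual faithfulness is a stronger assumption than faithfulness. Although it holds on an open and dense set, it can fail throughout a parametric family. For example, every Gaussian distribution in the model of $u\to w\leftrightarrow s$ also lies in the model of $u\leftrightarrow w\leftarrow s$. The additional orientations therefore rely on departures from the linear Gaussian case. Also, our graph describes the equations of the observed variables themselves. The ancestral graph obtained by marginalizing an arbitrary latent variable model need not carry a noise-monotone SCM.

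The criterion does not extend unchanged to non-ancestral graphs. The graph with $u\leftrightarrow z\leftrightarrow s\leftrightarrow w$ and $z\to w$ has the same pattern as the one with $u\to z\leftarrow s\leftrightarrow w$ and $z\to w$, yet only the first has $u\perp w\mid z$. Finding the criterion for general mixed graphs remains open, as does finding complete orientation rules for the edge marks shared by all graphs with a given pattern.
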